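# Weighted ℓ₁ minimization from random Fourier samples: the exact threshold for arbitrary support estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate of random Fourier sampling at which optimally weighted $\ell_1$ minimization stably recovers a signal, given any number of arbitrary support estimates. We work at a fixed sampling rate, with complex coefficients that are active independently, uniform phases, and accuracies bounded away from one. The threshold is arithmetic: for signals of length $N$, it depends on the estimates only through their distribution among the residue classes modulo the bounded divisors of $N$. For prime $N$ it equals the Gaussian value for every family of estimates. For even $N$ it can be strictly larger. The main step is a stable form of Chebotarëv's theorem, which shows that for random rows and any set of columns, aliasing is the only cause of a macroscopic loss of numerical rank.

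## 1. INTRODUCTION

Many acquisition systems record a random subset of the samples of a signal whose spectrum $x$ is sparse [1]. Something is usually known about where that spectrum lies. Low frequencies, harmonics, and the frequencies that were active a moment earlier are all more likely to be active than others.

A standard way to use this information is to solve
$$
\operatorname*{minimize}_{z}\ \|z\|_{1,w}:=\sum_\xi w_\xi|z_\xi|\quad\text{subject to}\quad\|Az-y\|_2\le\epsilon, \tag{1}
$$
with smaller weights on an estimate of the support [2, 3]. Mansour and Yılmaz [4] asked how several estimates of different accuracy should be used. They gave sufficient conditions based on restricted isometry, a line continued in [5]. They tested the method on randomly sampled speech, with one estimate a frequency band and the other taken from the previous block.

Exact thresholds for (1) are known for Gaussian matrices [6–9], where only the sizes and accuracies of the estimates matter. Chen et al. [10] recently proved that partial Fourier matrices have the Gaussian threshold when the weights are equal and the support is uniformly random. These works do not cover Fourier sampling with structured estimates. In that setting the position of an estimate affects the geometry of its columns.

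In this paper, we find the threshold for arbitrary estimates, under a random model for the support and phases. Section 2 describes the model and the known thresholds. Section 3 presents a theorem on the numerical rank of Fourier submatrices and then the recovery theorem. Section 4 evaluates the threshold for prime lengths, bands and harmonics. The two theorems are proved in the appendices.

## 2. COMPRESSED SENSING WITH PARTIAL SUPPORT INFORMATION

Let $G$ be an abelian group of order $N$, for example $\mathbb Z_N$, and let $\widehat G$ be its group of characters, or frequencies. Let $F=N^{-1/2}(\xi(t))_{t\in G,\xi\in\widehat G}$. The sampling set $\Lambda$ contains each $t\in G$ independently with a fixed probability $\delta\in(0,1)$, and $A$ consists of the rows of $F$ indexed by $\Lambda$. For $U\subset\widehat G$ and a function $b$ on $\widehat G$, we use the normalized quantities
$$|U|=\#U/N,\qquad b(U)=N^{-1}\sum_{\xi\in U}b(\xi).$$
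"With high probability" means with probability tending to one as $N\to\infty$.

### 2.1 Support estimates and stable recovery

Let $\widetilde T_1,\dots,\widetilde T_m$ be deterministic support estimates with accuracies $\alpha_1,\dots,\alpha_m$. By passing to intersections and adding the complement, we may assume that they partition $\widehat G$. Their number may grow with $N$. Put $p(\xi)=\alpha_j$ on $\widetilde T_j$, and assume throughout that $p\le\bar\alpha$ for a constant $\bar\alpha<1$.

The support $S$ of $x$ contains each $\xi$ independently with probability $p(\xi)$. The phases $s_\xi$ are independent and uniform on the unit circle. Support, phases and $\Lambda$ are mutually independent, and the nonzero magnitudes are arbitrary. The derivative of the objective at $x$ in the direction $h$ is
$$\Delta_S(h)=\sum_{\xi\in S}w_\xi\operatorname{Re}(\bar s_\xi h_\xi)+\sum_{\xi\notin S}w_\xi|h_\xi|.$$

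**Definition 1.** Weights $w\in[0,1]^{\widehat G}$ have *margin* $c>0$ if $\Delta_S(h)\ge c\|h\|_1$ for all $h\in\ker A$. Recovery is *stable* if there is a margin independent of $N$.

**Remark 1.** Suppose that $w$ has margin $c$, that $x$ has phases $s$ on $S$ and is arbitrary elsewhere, and that $\|y-Ax\|_2\le\epsilon$. Then every solution $x^\#$ of (1) obeys
$$\|x^\#-x\|_1\le\tfrac2c\|x_{S^c}\|_1+2\left(1+\tfrac1c\right)\sqrt N\epsilon .$$
Indeed, $h=x^\#-x$ satisfies $\Delta_S(h)\le2\|x_{S^c}\|_1$ and lies within $\ell_1$ distance $2\sqrt N\epsilon$ of $\ker A$. In particular, noiseless signals supported on $S$ are recovered exactly.

### 2.2 Known thresholds

For a complex Gaussian $Z$ with $\mathbb E|Z|^2=1$, define
$$\psi(p)=\inf_{\beta\ge0}\big\{p(1+\beta^2)+(1-p)\mathbb E(|Z|-\beta)_+^2\big\}.$$
This is the complex Donoho–Tanner curve, an increasing homeomorphism of $[0,1]$. For $0<p<1$, the minimizer $\beta(p)>0$ is continuous in $p$ and solves
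$$p\beta=(1-p)\mathbb E(|Z|-\beta)_+. \tag{2}$$

**Theorem 2.1 (Chen, Zhang, Ji, Dong, Liu [10]).** *Take a uniformly random set of Fourier rows of limiting density $\delta$, a uniformly random support of limiting density $p\in(0,1)$, and uniform phases. With high probability, unweighted $\ell_1$ minimization succeeds if $\delta>\psi(p)$ and fails if $\delta<\psi(p)$.*

Write $\psi_p=\psi\circ p$. For Gaussian matrices with optimal weights, the costs of the separate estimates add; see [6, 8] for real signals and [9] for block-sparse signals. We therefore call
$$\psi_p(\widehat G)=\sum_j|\widetilde T_j|\,\psi(\alpha_j)$$
the *Gaussian value*.

## 3. MULTIPLE SUPPORT ESTIMATES AND RANDOM FOURIER SAMPLES

Let $A_U$ consist of the columns indexed by $U$. Its expected rank and its expected numerical rank at level $\kappa>0$ are
$$r_0(U)=\tfrac1N\mathbb E\operatorname{rank}A_U,\qquad r_\kappa(U)=\tfrac1N\mathbb E\operatorname{tr}\big[A_UA_U^*(A_UA_U^*+\kappa)^{-1}\big].$$
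We write $r_0(U;\delta)$ when the rate varies. For $0\le\delta'<\delta$,
$$r_0(U;\delta)\ge r_0(U;\delta')+\frac{\delta-\delta'}{1-\delta'}\big(|U|-r_0(U;\delta')\big). \tag{3}$$
To see this, sample first at rate $\delta'$. If the functions with spectrum in $U$ that vanish on these samples form a space of dimension $k$, then some $k$ unsampled points give independent evaluations on that space. Each is added with probability $(\delta-\delta')/(1-\delta')$.

### 3.1 Aliasing: a motivating example

Let $G=\mathbb Z_N$ with $N$ even, and let $V$ be the set of even frequencies. A signal with spectrum in $V$ has period $N/2$, so its samples at $t$ and $t+N/2$ coincide. Hence $r_0(V)=(1-(1-\delta)^2)/2$. This is less than both $\delta$ and $|V|$, and no weighting can restore the lost rank.

**Definition 2.** A set $V\subset\widehat G$ is *$Q$-periodic* if it is a union of cosets of one subgroup of index at most $Q$.

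Such a set is the preimage of some $V_0\subset\widehat H$, where $H\le G$ has order at most $Q$. The projection onto functions with spectrum in $V$ is block diagonal over the cosets of $H$. Therefore
$$r_0(V)=\frac1{\#H}\,\mathbb E\operatorname{rank}\big(\chi(t)\big)_{t\in\Lambda\cap H,\ \chi\in V_0}, \tag{4}$$
which involves only matrices of size at most $Q$. For $G=\mathbb Z_N$, the $Q$-periodic sets are the unions of residue classes modulo a divisor $q\le Q$ of $N$.

### 3.2 The numerical rank of an arbitrary set of columns

For all $U$ and $V$ we have $r_\kappa(U)\le r_0(U)\le r_0(V)+|U\setminus V|$. Our first theorem says that a periodic set always makes this bound nearly sharp.

**Theorem 3.1.** *For every $\delta\in(0,1)$ and $\varepsilon>0$ there are $Q$ and $\kappa\in(0,1)$ with the following property. For every finite abelian group $G$ and every $U\subset\widehat G$, there is a $Q$-periodic set $V$ such that*
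$$r_\kappa(U)\ge r_0(V)+|U\setminus V|-\varepsilon .$$

The proof is given in Appendix A.

**Remark 2.** If $N>Q$ is prime, then $V$ is empty or all of $\widehat G$. Thus, for every $U$, the expected number of singular values of $A_U$ above $\sqrt{\varepsilon\kappa}$ is at least
$$\min(\delta N,\#U)-2\varepsilon N .$$
Chebotarëv's theorem [11] gives full rank for every submatrix, but no such conditioning. Some hypothesis on the rows is needed, since contiguous submatrices are exponentially ill conditioned [12]. When the columns are also random, the limiting singular value distribution is known [13].

### 3.3 Recovery conditions

Let $\delta_Q$ be the least rate $\delta\in[0,1]$ such that
$$r_0(V;\delta)\ \ge\ \sum_j|\widetilde T_j\cap V|\,\psi(\alpha_j)\qquad\text{for every $Q$-periodic }V. \tag{5}$$
Then $\delta_1$ is the Gaussian value, and $\delta_Q$ is nondecreasing in $Q$. Along a sequence with $N\to\infty$, put
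$$\delta^+=\sup_Q\limsup_N\delta_Q,\qquad\delta^-=\sup_Q\liminf_N\delta_Q .$$
These agree whenever each $\delta_Q$ converges, which can always be arranged along a subsequence. We then call their common value the *threshold*.

**Theorem 3.2.** *Consider any sequence of groups and support estimates in the model of Section 2, with $N\to\infty$ and accuracies at most $\bar\alpha<1$.*

*(a) If $\delta>\delta^+$, there are $c>0$ and deterministic weights in $[c,1]$ that have margin $c$ with high probability. The number of distinct weights is bounded independently of $N$.*

*(b) Let $\delta<\delta^-$ and $c>0$, and let the weights be any function of $\Lambda$. If they lie in $[c,1]$, then with high probability $x$ does not solve the noiseless problem (1). If they lie in $[0,1]$, the probability that they have margin $c$ tends to zero.*

The proof is given in Appendix C, using two lemmas from Appendix B.

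**Remark 3.** The weights come from a convex program. For $\theta\in\mathbb R^{\widehat G}$, let $D=\operatorname{diag}(e^{\theta/2})$, let $P_\theta$ be the orthogonal projection onto the range of $DA^*$, and let $\ell(\xi)=\mathbb EP_\theta(\xi,\xi)$. We minimize
$$\mathbb E\log\det(AD^2A^*)-\sum_\xi b(\xi)\theta(\xi)\quad\text{over }\theta\in[0,M]^{\widehat G}, \tag{6}$$
with $b=\psi_p+\varepsilon$ for a small $\varepsilon$ and a large $M$. Up to normalization and rounding, the weights are
$$w=\beta(\psi^{-1}(\ell))\,\sqrt{\frac{\ell}{1-\ell}}\;e^{-\theta/2}. \tag{7}$$
Program (6) is a bounded, averaged form of the scaling of Barthe and Forster [14, 15].

## 4. EXPLICIT THRESHOLDS

In this section $G=\mathbb Z_N$, and the Gaussian value is assumed to converge.

### 4.1 Prime lengths and frequency bands

**Corollary 4.1.** *The threshold equals the limiting Gaussian value in each of the following cases.*

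1. *The least prime factor of $N$ tends to infinity, and the estimates are arbitrary.*
2. *The length is arbitrary and, for every $Q$, the averages of $\psi_p$ over residue classes modulo divisors $q\le Q$ of $N$ differ from its overall average by $o(1)$. This holds when $p$ is constant on each of a bounded number of frequency bands.*

*Proof.* In the first case, the only $Q$-periodic sets for large $N$ are $\emptyset$ and $\widehat G$. In the second, $\psi_p(V)=(\delta_1+o(1))|V|$ for $Q$-periodic $V$, while (3) with $\delta'=0$ gives $r_0(V)\ge\delta|V|$. ∎

### 4.2 Harmonic support estimates

**Corollary 4.2.** *Let a fixed prime $q$ divide $N$, and let the estimates be the residue classes modulo $q$, with fixed accuracies $1>\alpha_1\ge\dots\ge\alpha_q$. The threshold is the least $\delta$ such that*
$$\mathbb E\min\{j,\operatorname{Bin}(q,\delta)\}\ge\psi(\alpha_1)+\dots+\psi(\alpha_j),\qquad j=1,\dots,q .$$

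*Proof.* The set function $r_0(U)-\psi_p(U)$ is submodular. It is invariant under translation by multiples of $q$, since translating $U$ multiplies the rows of $A_U$ by unit scalars. The union of its minimizers is therefore an invariant minimizer. So it suffices to check (5) on unions of classes modulo $q$. Now apply (4) and Chebotarëv's theorem for $\mathbb Z_q$. ∎

If only $\alpha_1$ is nonzero, the threshold is $1-(1-\psi(\alpha_1))^{1/q}$. This exceeds the Gaussian value $\psi(\alpha_1)/q$. As $\alpha_1\to1$, the threshold tends to $1$ while the Gaussian value tends to $1/q$. Consequently, *the Gaussian value is the threshold for all support estimates if and only if the least prime factor of $N$ tends to infinity.*

## 5. CONCLUSION

In the model of Section 2, suitably weighted recovery from random Fourier samples attains the Gaussian value unless one of the aliasing inequalities (5) prevents it. These inequalities give the exact threshold for stable recovery, and a bounded number of weighting sets suffices at any rate above it.

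The proof of Theorem 3.1 uses compactness and gives no explicit bounds on $Q$ or $\kappa$. We have not treated the real cosine transform used in the experiments of [4], vanishing sampling rates, or accuracies tending to one.

## APPENDIX A. PROOF OF THEOREM 3.1

We use standard facts on finite von Neumann algebras and their tracial ultraproducts [16]. Lyons [17] used von Neumann dimension earlier to study the completeness of random systems of exponentials.

Let $R$ be multiplication by $1_\Lambda$ on $\ell_2(G)$, and let $\Pi_U=F1_UF^*$. Suppose that the theorem fails with $5\varepsilon$ in place of $\varepsilon$, where $\varepsilon<1$. Choose counterexamples $(G_j,U_j)$ for $Q=j$ and $\kappa=1/j$. Below, $\lim_j$ is taken along a free ultrafilter.

Let $\mathcal M$ be the tracial ultraproduct of the algebras of random matrices on $\ell_2(G_j)$, with trace $\tau=\lim_jN^{-1}\mathbb E\operatorname{tr}$. For a projection $\Pi\in\mathcal M$, let $r(\Pi)$ be the trace of the range projection of $R\Pi$. Then
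$$r(\Pi)=\tau(\Pi)-\tau(\Pi\wedge(1-R)), \tag{8}$$
and $|r(\Pi)-r(\Pi')|\le\tau|\Pi-\Pi'|$ for commuting projections. A sequence of sets $U=(U_j)$ defines a projection $\Pi_U$, and by the spectral theorem
$$r(U):=r(\Pi_U)=\lim_{\kappa\downarrow0}\lim_jr_\kappa(U_j)\le\lim_jr_{1/j}(U_j).$$

Let $G^*$ be the ultraproduct of the groups. Its translations are unitaries in $\mathcal M$ that commute with every $\Pi_U$, and all but the identity have trace zero. So if $\Gamma_0\le G^*$ is a countable torsion subgroup, every measurable $V\subset\widehat\Gamma_0$ defines a projection $\Pi_V\in\mathcal M$. We call such a $V$ *limit-periodic*, and use set notation for all these commuting projections.

Since $\Gamma_0$ is an increasing union of finite groups, $\Pi_V$ can be approximated in trace norm by sequences of $Q$-periodic sets, with $Q$ fixed along each sequence. For such a sequence $r=\lim_jr_0$, because only finitely many blocks occur in (4).

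**Lemma A.1.** *For every sequence $U$ there is a limit-periodic $V$ such that*
$$\Pi_U\wedge(1-R)\le\Pi_V\qquad\text{and}\qquad r(V)\le r(U).$$

The lemma gives a contradiction as follows. Among sequences $U'\subset U$, choose one within $\varepsilon^2$ of the infimum of $r(U')-(1-\varepsilon)|U'|$, and apply the lemma to $U'$. By (8),
$$r(U'\cap V)=r(U')-|U'\setminus V| .$$
Since $U'\cap V$ can be approximated by admissible sequences, near-minimality gives $|U'\setminus V|\le\varepsilon$. Hence
$$r(U)\ge r(U')+(1-\varepsilon)|U\setminus U'|-\varepsilon^2\ge r(V)+|U\setminus V|-3\varepsilon .$$
Approximating $V$ by periodic sets contradicts the choice of the $U_j$. It remains to prove the lemma.

**Step 1: a local limit.** For $\kappa\in\{1,1/2,1/3,\dots\}$, let $K_\kappa(\Lambda)=\kappa\Pi_U(\Pi_UR\Pi_U+\kappa)^{-1}$. Equivalently,
$$\langle a,K_\kappa(\Lambda)a\rangle=\min_{\operatorname{supp}a'\subset\Lambda}\big\{\|\Pi_U(a-a')\|_2^2+\kappa\|a'\|_2^2\big\}.$$
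This is a positive contraction, decreasing in $\Lambda$ and increasing in $\kappa$. It is equivariant under translations, and
$$K_\kappa(\Lambda)(u,u)\le\kappa\quad(u\in\Lambda),\qquad\|RK_\kappa(\Lambda)\|^2\le\kappa . \tag{9}$$

Adding a point $u\notin\Lambda$ decreases the quadratic form by $|(K_\kappa a)(u)|^2/(\kappa+K_\kappa(u,u))$. These decrements sum to at most $\|a\|_2^2/\kappa$. For a unit vector $a$, the total influences of the Boolean functions $1\{\langle a,K_\kappa a\rangle>y\}$ therefore have integral over $y\in[0,1]$ at most $1/(\kappa(1-\delta))$.

Friedgut's theorem [18, 19] states that, for a fixed Bernoulli parameter, a Boolean function of bounded total influence can be approximated to any given accuracy by a function of boundedly many coordinates. Apply it to one level of bounded influence in each interval of a fine partition of $[0,1]$, and then polarize. It follows that each entry of $K_\kappa$ is within $\eta$ in $L^1$ of a function of at most $C(\delta,\kappa,\eta)$ coordinates of $\Lambda$.

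For $t\in G^*$, the approximations to $K_\kappa(0,t)$, over all $\kappa$ and rational $\eta$, involve countably many elements of $G^*$. Closing $\{0\}$ under this operation and the group operations gives a countable subgroup $\Gamma$. We identify finite subsets of $\Gamma$ with subsets of $G_j$ by choosing representatives.

Let $\lambda$ be a Bernoulli($\delta$) subset of $\Gamma$. As the finite set $\Phi$ increases to $\Gamma$, the functions
$$\lim_j\mathbb E[K_\kappa(t,u)\mid\Lambda\cap\Phi=\lambda\cap\Phi]$$
form a bounded martingale. Call its limit $\mathsf K_\kappa(\lambda)(t,u)$.

By the choice of $\Gamma$, any finitely many entries of the matrices $K_\kappa(\Lambda\setminus\Phi)$, together with finitely many coordinates of $\Lambda$, converge jointly in law to their counterparts for $\mathsf K_\kappa$ and $\lambda$. Deleting $\Phi$ causes no difficulty, since the law of $\Lambda\setminus\Phi$ has bounded density with respect to that of $\Lambda$. Thus $\mathsf K_\kappa$ is almost surely an equivariant positive contraction on $\ell_2(\Gamma)$. It inherits monotonicity in $\kappa$, monotonicity under finite deletions, and the first bound in (9).

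**Step 2: two zero–one laws.** As $\Phi\uparrow\Gamma$, the operators $\mathsf K_\kappa(\lambda\setminus\Phi)$ increase strongly to a limit $T_\kappa$. By Kolmogorov's zero–one law $T_\kappa$ is deterministic, and by equivariance it commutes with translations.

As $\kappa\downarrow0$, let $T_\kappa\downarrow T$ and $\mathsf K_\kappa(\lambda)\downarrow\mathsf K(\lambda)$. The closure of the range of $T$ is the space $\mathcal H_B$ of functions with spectrum in some measurable $B\subset\widehat\Gamma$. Since $\mathsf K(\lambda)\le T$, and $\mathsf K(\lambda)(u,u)=0$ for $u\in\lambda$,
$$\operatorname{ran}\mathsf K(\lambda)\subset\{g\in\mathcal H_B:\ g|_\lambda=0\}. \tag{10}$$

Let $\Gamma_0$ be the torsion subgroup of $\Gamma$. For finite $J\subset\Gamma$, let $W_J$ be the closure in $\ell_2(\Gamma_0)$ of
$$\{g|_{\Gamma_0}:\ g\in\mathcal H_B,\ \ g=0\text{ on }\lambda\setminus(J+\Gamma_0)\}.$$
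Let $W$ be the closure of the increasing union of these spaces. It does not depend on the restriction of $\lambda$ to any finite number of cosets of $\Gamma_0$. By the zero–one law $W$ is deterministic, and hence invariant under $\Gamma_0$. It therefore consists of the functions with spectrum in some $V\subset\widehat\Gamma_0$. The projection $\Pi_V$ is convolution with $v=\Pi_Ve_0\in W$, where $e_0$ is the unit mass at $0$.

**Step 3: the first assertion.** The vector $a=e_0-v\in\ell_2(\Gamma_0)$ is orthogonal to $W$. By (10), $\langle a,\mathsf K(\lambda)a\rangle=0$. Stationarity and approximation of $a$ by finitely supported vectors give
$$\tau\big((1-\Pi_V)K_\kappa(1-\Pi_V)\big)=\mathbb E\langle a,\mathsf K_\kappa(\lambda)a\rangle\longrightarrow0\quad(\kappa\downarrow0).$$
Since $K_\kappa\ge\Pi_U\wedge(1-R)$, the first assertion follows.

**Step 4: interpolation on $\Gamma$.** We claim that $1_\lambda v$ lies almost surely in the closure of $1_\lambda\mathcal H_B$. Fix $\eta>0$ and choose a finite $J\ni0$ with $\mathbb E\operatorname{dist}(v,W_J)^2\le\eta$.

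The countable torsion-free group $\Gamma/\Gamma_0$ embeds in $\mathbb R$. Let $\iota:\Gamma\to\mathbb R$ be a homomorphism with kernel $\Gamma_0$. For small $\zeta>0$, put
$$\chi=e^{\mathrm i\zeta\iota},\qquad\varphi=\prod_{t\in J\setminus\Gamma_0}\frac{\chi-\chi(t)}{1-\chi(t)},\qquad B'=\bigcup_{k=0}^{\#J}\chi^kB .$$
The function $\varphi$ equals $1$ on $\Gamma_0$ and $0$ on the other cosets that meet $J$. For $g$ as in the definition of $W_J$, we thus have $\varphi g\in\mathcal H_{B'}$ and $1_\lambda\varphi g=1_{\lambda\cap\Gamma_0}g$. Hence
$$\mathbb E\operatorname{dist}(1_\lambda v,1_\lambda\mathcal H_{B'})^2\le\eta .$$

As $\zeta\to0$, we have $\chi\to1$ in $\widehat\Gamma$. By continuity of translation in $L^1$, we may take $B'\setminus B$ to have Haar measure at most $\eta$.

Let $E\le E'$ be the projections onto the closures of $1_\lambda\mathcal H_B$ and $1_\lambda\mathcal H_{B'}$. They lie in the finite von Neumann algebra of equivariant random operators, whose trace is $\tau'(X)=\mathbb E\langle e_0,Xe_0\rangle$. Subadditivity of dimension gives $\tau'(E'-E)\le\eta$. Since $1_\lambda\Pi_V$ is a contraction in this algebra, $\mathbb E\|(E'-E)1_\lambda v\|_2^2\le\eta$. Therefore $\mathbb E\operatorname{dist}(1_\lambda v,1_\lambda\mathcal H_B)^2\le2\eta$, which proves the claim.

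**Step 5: the second assertion.** Fix $\eta>0$. By Step 4 there is a finite set $\mathcal A$ of finitely supported vectors such that
$$\mathbb E\min_{a\in\mathcal A}\|1_\lambda(Ta-v)\|_2^2\le\eta .$$
Make the following choices in order:

- a finitely supported $v'$ with $\|v-v'\|_2^2\le\eta$;
- $\kappa$ such that $\kappa\|a\|_2^2+\|(T_\kappa-T)a\|_2^2\le\eta$ for all $a\in\mathcal A$;
- a finite $\Phi$, containing all these supports, with $\mathbb E\sum_{a\in\mathcal A}\|(\mathsf K_\kappa(\lambda\setminus\Phi)-T_\kappa)a\|_2^2\le\eta$.

On $G_j$, put $f_a=K_\kappa(\Lambda\setminus\Phi)a$. This function has spectrum in $U_j$ and norm at most $\|a\|_2$. Using (9) outside $\Phi$ and Step 1 inside $\Phi$, we obtain, with an absolute constant $C$,
$$\lim_j\mathbb E\min_{a\in\mathcal A}\|R(f_a-v')\|_2^2\le C\eta .$$

For $\kappa'>0$, the equivariant contraction $Y=\kappa'(R\Pi_UR+\kappa')^{-1}$ satisfies $\|YR\Pi_U\|\le\sqrt{\kappa'}$. Hence, by stationarity,
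$$\|YR\Pi_V\|_{L^2(\tau)}\le\sqrt\eta+\lim_j(\mathbb E\|YRv'\|_2^2)^{1/2}\le C'\sqrt\eta+\sqrt{\kappa'}\max_{a\in\mathcal A}\|a\|_2 .$$
Let $\kappa'\to0$ and then $\eta\to0$. This shows that the range projection of $R\Pi_V$ lies below that of $R\Pi_U$. So $r(V)\le r(U)$. ∎

## APPENDIX B. TWO LEMMAS ON PROJECTIONS

Chen et al. [10] construct approximate certificates by a finite iteration and then control the error over the whole null space. We follow that plan, but need projections with a nonconstant diagonal. The iteration is of the divergence-free type of [20, 21]; see [22] for related diagram expansions.

For $0<\ell<1$, put $\hat p=\psi^{-1}(\ell)$ and $\beta=\beta(\hat p)$. A *mark* is a pair $(\upsilon,s)$, uniform on the product of $[0,1]$ and the unit circle. Given a mark, let $c_\ell(z)=\beta s$ if $\upsilon\le\hat p$. Otherwise let $c_\ell(z)$ be the projection of $z$ onto the disc of radius $\beta$. Put $a_\ell(z)=z-c_\ell(z)$.

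**Lemma B.1.** *Let $P$ be a sequence of $N\times N$ orthogonal projections, and let the numbers $\ell_i$ lie in a fixed compact subset of $(0,1)$. Suppose that all entries of $\Psi=P-\operatorname{diag}\ell$ have modulus at most $\mu\to0$. Give the coordinates independent marks. For every $\varepsilon>0$ there are random vectors $q\in\operatorname{ran}P$, $h\in\ker P$ and $z$ such that, for large $N$,*
$$\sum_i\mathbb E\Big|q_i-\sqrt{\tfrac{\ell_i}{1-\ell_i}}\,c_{\ell_i}(z_i)\Big|^2+\sum_i\mathbb E\Big|h_i-\sqrt{\tfrac{1-\ell_i}{\ell_i}}\,a_{\ell_i}(z_i)\Big|^2\le\varepsilon N .$$
*Uniformly in $i$, the moments of $z_i$ are bounded and $(z_i,\upsilon_i,s_i)$ converges in law to $(Z,\upsilon,s)$, with $Z$ independent of the mark.*

*Proof.* **Step 1: the scalar function.** Evaluate $a_\ell$ and $c_\ell$ at $Z$. By definition $\mathbb E|a_\ell|^2=\ell$, and (2) says that $\mathbb Ea_\ell\bar c_\ell=0$. Put $\sigma=\sqrt{\ell(1-\ell)}$ and $f=(c_\ell-(1-\ell)Z)/\sigma$. Then $\mathbb E|f|^2=1$, $\mathbb Ef\bar Z=0$, and
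$$\ell f+\sigma Z=\frac\ell\sigma c_\ell,\qquad(\ell-1)f+\sigma Z=\frac{1-\ell}\sigma a_\ell . \tag{11}$$

Represent the mark by independent standard Gaussians $g=(g_1,g_2,g_3)$, with $g_1$ complex and the others real:
$$\upsilon=e^{-|g_1|^2},\qquad s=\operatorname{sgn}(g_2g_3)\,g_1/|g_1| .$$
Then $f$ is odd in $(Z,g)$. It is equivariant under a common rotation of $Z$ and $g_1$, and unchanged when two of the $g_k$ change sign. Together with $\mathbb Ef\bar Z=0$, this shows that its Hermite expansion has only odd degrees, all at least three.

Write $\gamma(d,d',\nu)$ for the coefficients in the orthonormal Hermite basis, where $d,d'$ are the degrees in $Z,\bar Z$ and $\nu$ is the multi-index of $g$. The real Jacobian $J$ of $c_\ell$ is symmetric with eigenvalues in $[0,1]$. Gaussian integration by parts gives $\frac12\mathbb E\operatorname{tr}J=1-\ell$. Therefore
$$\sum(d+d')|\gamma|^2=\frac{\mathbb E\|J-(1-\ell)I\|_F^2}{2\sigma^2}=1-\frac{\mathbb E\operatorname{tr}(J-J^2)}{2\sigma^2}<1 .$$
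The inequality is uniform in $\ell$, because $J$ has the eigenvalue $\beta/|Z|$ when $\upsilon>\hat p$ and $|Z|>\beta$.

The functions $f$ form a compact family in $L^2$. Truncating at a large total degree and renormalizing gives polynomials $\tilde f_i$ that are as close to the $f_i$ as we wish. They have the same symmetries, and their coefficients satisfy
$$\sum|\gamma_i|^2=1,\qquad\sum(d+d')|\gamma_i|^2\le\varkappa<1, \tag{12}$$
with $\varkappa$ independent of the truncation degree.

**Step 2: the iteration.** Let $y^0_i=g'_{i1}g'_{i2}g'_{i3}$, using an independent copy of the Gaussians. Put $z^k_i=(\Psi y^k)_i/\sigma_i$. Define $y_i^{k+1}$ by replacing each Hermite monomial of $\tilde f_i$ with the corresponding Wick product of $z_i^k$, $\bar z_i^k$ and the real components of $g_i$.

Each $y^k$ is then a sum of boundedly many *tree terms*. In such a term, every internal vertex has an odd number of children, at least three, and carries an index and a bounded coefficient. An edge between internal vertices carries a matrix with norm $O(1)$ and entries $O(\mu)$. A leaf stands for a Gaussian at the index of its parent. One takes the Wick product of the leaves and sums over all indices except that of the root.

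By Wick's formula [23], the expectation of a product is a sum over pairings of leaves, with no pair inside one Wick product. Each pair contributes an edge between the parents, carrying the identity matrix or zero. Call two subtrees *matched* if their roots are internal non-root vertices and their leaves are paired exactly with each other. We establish two facts.

*(i) For two tree terms, each pairing gives a matrix of norm $O(1)$ in the root indices. The norm is $O(\mu)$ unless the children of the two roots are matched or paired one to one.*

We use induction on the size. Replace each maximal matched pair, with its two parent edges, by one edge between the parents. By induction this edge carries a matrix of norm $O(1)$. If only the roots remain, the result is a Hadamard product of bounded matrices, and is bounded.

Otherwise, add an auxiliary edge between the roots. All degrees are now even and at least four, so all cuts have even size. A vertex set inside one tree induces a forest, and so has at least four outgoing edges. A cut of size at most two must therefore split both trees, using one edge of each and no other edge. This would give a matched pair, and none remains. The graph is thus 4-edge-connected.

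The theorem of Nash-Williams and Tutte [24] gives two edge-disjoint spanning trees whenever every partition into $k$ parts has at least $2(k-1)$ crossing edges. Here there are at least $2k$. We may therefore choose the two spanning trees to avoid both the auxiliary edge and one edge with entries $O(\mu)$.

Test the matrix against two unit vectors. Bound the edges outside the spanning trees entrywise, and apply Cauchy–Schwarz with one test vector and one spanning tree in each factor. All rows and columns have bounded $\ell_2$ norm, so summing towards the respective roots gives $O(\mu)$. This proves (i).

*(ii) At a single index $i$, the expectation of a product of Wick monomials in $z_i^k,\bar z_i^k,g_i$ differs by $O(\mu)$ from its value for Gaussian variables with the same covariances.*

Attach all factors to a common root with index $i$, and reduce matched pairs as before. The pairings that leave only the root sum to the Gaussian value. For any other pairing, consider the side of a cut that omits the root. If it lies in one branch, it has at least four outgoing edges. If it meets several branches, a cut of size at most two again gives a matched pair. The graph is 4-edge-connected, and the same bound proves (ii).

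**Step 3: convergence.** Rotation invariance gives $\mathbb Ez_i^kz_j^l=0$. By (i), in operator norm,
$$\mathbb E\,y^{k+1}(y^{l+1})^*=\mathcal F\big(\mathbb E\,z^k(z^l)^*\big)+O(\mu),$$
where
$$\mathcal F(C)_{ij}=\sum_{d,d',\nu}\gamma_i(d,d',\nu)\overline{\gamma_j(d,d',\nu)}\,C_{ij}^{d}\,\overline{C_{ij}}^{\,d'}\,1\{\nu=0\text{ or }i=j\}.$$
The map $\mathcal F$ is Lipschitz in operator norm on bounded sets. By the Schur product theorem, it preserves the order of positive semidefinite matrices.

Since $P^2=P$, the matrix $C_0=\operatorname{diag}(\sigma)^{-1}\Psi^2\operatorname{diag}(\sigma)^{-1}$ has norm $O(1)$ and differs from $I$ entrywise by $O(\mu)$. A Hadamard product of three or more copies of $C_0$ and $\bar C_0$ is $I+O(\mu)$ in norm, because its off-diagonal absolute row sums are $O(\mu)$. Hence $\mathcal F(C_0)=I+O(\mu)$, and (12) gives
$$\mathcal F(\rho C_0)\succeq\big(1-\varkappa(1-\rho)-O(\mu)\big)I,\qquad0\le\rho\le1 .$$

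We have $\mathbb Ey^0(y^0)^*=I$, and (i) gives $\mathbb Ey^0(y^1)^*=O(\mu)$. By induction, $\mathbb Ey^k(y^k)^*=I+o(1)$, and $\mathbb Ey^k(y^{k+1})^*$ is within $o(1)$ of a Hermitian matrix that is at least $(1-\varkappa^k)I$. Thus
$$\mathbb E\|y^{k+1}-y^k\|_2^2\le(2\varkappa^k+o(1))N .$$

By (ii), $(z_i^k,g_i)$ converges in moments to independent standard Gaussians, and $y_i^{k+1}-\tilde f_i(z_i^k,g_i)\to0$ in $L^2$, uniformly in $i$. The function $f$ has linear growth and is jointly continuous in $\ell$ and its arguments outside a null set. So the truncation error also converges, uniformly, to its Gaussian value.

Choose the truncation degree and then $k$ large. Put $z=z^k$, $q=Py^{k+1}$ and $h=(P-I)y^{k+1}$. The lemma follows from (11). ∎

**Lemma B.2.** *Let $P$ be a sequence of projections with constant diagonal $d$ bounded away from zero. Suppose that the rows of $\Psi=P-dI$ satisfy $\sum_j|\Psi_{ij}|^4\le C_0/N$. Let $e(g)\in\mathbb C^N$ be an odd $L$-Lipschitz function of a standard Gaussian vector, with $L$ and $C_0$ fixed and $\mathbb E\|e\|_2^2=o(N)$. Then*
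$$\sup\{|\langle e,h\rangle|:\ h\in\ker P,\ \|h\|_1\le1\}\to0\quad\text{in probability.}$$

*Proof.* Fix $\eta>0$ and put $\eta_k=2^{-k}\eta$. Starting from $e^0=e$, let $v^k$ be $e^k$ soft-thresholded at $\eta_k$, and let $e^{k+1}=-\Psi v^k/d$. For $h\in\ker P$ we have $\langle e^{k+1},h\rangle=\langle v^k,h\rangle$. The supremum is therefore at most $2\eta+\|e^k\|_\infty$ for every $k$.

Each $e^k$ is odd and $L_k$-Lipschitz, where $L_k=Ld^{-k}$. Put
$$Y_k=N^{-1}\sum_j\min\{1,(2|e^k_j|/\eta_k-1)_+\},\qquad a_k=\max_i\mathbb E|e_i^k|^8 .$$
Almost everywhere, at most $NY_k$ coordinates of $v^k$ have nonzero gradient. By Cauchy–Schwarz,
$$\|\nabla e_i^{k+1}\|\le L_{k+1}(C_0Y_k)^{1/4}.$$
The Gaussian inequality $\mathbb E|X-\mathbb EX|^8\le C\,\mathbb E\|\nabla X\|^8$ [25] now gives $a_{k+1}\le C'L_{k+1}^8\mathbb EY_k^2$.

The Poincaré inequality gives $\operatorname{Var}Y_k\le4L_k^2/(\eta_k^2N)$. Also $\mathbb EY_0=o(1)$ and $\mathbb EY_k\le(2/\eta_k)^8a_k$. Hence, for some constant $C_1>1$,
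$$a_1=o(1),\qquad a_{k+1}\le C_1^k(a_k^2+1/N)\quad(k\ge1).$$
The numbers $\tilde a_k=2C_1^{k+1}a_k$ thus satisfy $\tilde a_{k+1}\le\max\{\tilde a_k^2,4C_1^{2k+2}/N\}$. At $k=\lceil\log_2\log N\rceil+1$ we obtain $a_k\le(\log N)^{O(1)}/N$, and so
$$\mathbb E\|v^k\|_1\le Na_k\eta_k^{-7}\le(\log N)^{O(1)} .$$
Finally, $\|e^{k+1}\|_\infty\le d^{-1}(C_0/N)^{1/4}\|v^k\|_1\to0$ in probability. Since $\eta$ was arbitrary, the lemma follows. ∎

## APPENDIX C. PROOF OF THEOREM 3.2

The lemmas of Appendix B hold along arbitrary deterministic sequences, so we may apply them conditionally. We use the Efron–Stein, symmetrization and contraction inequalities as in [26].

Let $P=A^*A$. Its diagonal is $\#\Lambda/N$. Each off-diagonal entry is an average of $N$ independent centered variables bounded by one. The sum $\sum_{\xi'\ne\xi}|P(\xi,\xi')|^4$ is independent of $\xi$ and has expectation $O(1/N)$. Thus $P$ satisfies the hypotheses of Lemma B.2 with probability $1-O(1/C_0)-o(1)$, where $C_0$ may be taken as large as we wish.

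### C.1 Scaling

We use the notation of Remark 3. The gradient of (6) is $\ell-b$. At a minimizer, therefore,
$$\ell\ge b\ \text{ on }\{\theta<M\},\qquad\ell\le b\ \text{ on }\{\theta>0\}. \tag{13}$$

**Lemma C.1.** *Let $M$ be fixed and let $\theta\in[0,M]^{\widehat G}$ be deterministic.*

1. *The largest entry of $|P_\theta-\operatorname{diag}\ell|$ tends to zero in probability.*
2. *We have $\delta e^{\theta-M}\le\ell\le1-(1-\delta)e^{-M}$.*
3. *For every $V$, $\ell(V)\le r_0(V)$. If $U\subset U'$, $\theta\le a$ outside $U'$, and $\theta\ge a+\log(1/\kappa)$ on $U$, then $\ell(U')\ge r_\kappa(U)$.*

*Proof.* Translating $\Lambda$ by $t$ conjugates $DPD$ and $P_\theta$ by the diagonal unitary with entries $\overline{\xi(t)}$. So $\mathbb EP_\theta$ is diagonal. The spectrum of $DPD$ lies in $\{0\}\cup[1,e^M]$, so $P_\theta$ is a uniform limit of polynomials in $DPD$. For item 1 it suffices to show that the entries of each fixed power $(DPD)^k$ concentrate uniformly.

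Write $P=\sum_{t\in\Lambda}f_tf_t^*$, where $(f_t)$ is an orthonormal basis. Resampling the coordinate $t$ changes an entry by at most $k$ products of two factors of the form $|\langle f_t,D(DPD)^je_\xi\rangle|$, evaluated before or after resampling. The second moment of such a factor does not depend on $t$, and its sum over $t$ is $O(1)$. It is therefore $O(1/N)$.

By hypercontractivity [19], fixed moments of a polynomial of bounded degree in Bernoulli($\delta$) variables are controlled by its second moment. Efron–Stein thus gives variance $O(1/N)$ for each entry, and the sixth central moment is $O(N^{-3})$. A union bound over the $N^2$ entries proves item 1.

Item 2 follows from
$$P_\theta(\xi,\xi)=\max_{0\ne q\in\operatorname{ran}P}\frac{e^{\theta(\xi)}|q_\xi|^2}{\sum_{\xi'}e^{\theta(\xi')}|q_{\xi'}|^2} \tag{14}$$
and the same formula for $I-P_\theta$, with $\ker P$ and $-\theta$.

For item 3, the $V\times V$ block of $P_\theta$ is a contraction of rank at most $\operatorname{rank}A_V$. Next, put $X=AD^21_{U'}A^*$. Then $AD^2A^*\preceq X+e^aI$, so the diagonal of $P_\theta$ sums over $U'$ to at least $\operatorname{tr}[X(X+e^a)^{-1}]$. Since $X\succeq e^a\kappa^{-1}A_UA_U^*$, the claim follows. ∎

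### C.2 Proof of part (a)

**Step 1: a bounded scaling exists.** Choose $\delta'\in(\delta^+,\delta)$ and put
$$2\varepsilon=\frac{\delta-\delta'}{1-\delta'}(1-\psi(\bar\alpha)),\qquad b=\psi_p+\varepsilon\le1-\varepsilon .$$
For each $Q$ and large $N$, (3) and (5) give $r_0(V)\ge b(V)+\varepsilon|V|$ for all $Q$-periodic $V$. Put $c_1=\varepsilon\delta^2/8$ and $\eta=\varepsilon c_1/3$. Since $b+\varepsilon\le1$, Theorem 3.1 supplies $\kappa$ such that, for large $N$,
$$r_\kappa(U)\ge b(U)+\varepsilon|U|-\eta\qquad\text{for every }U\subset\widehat G. \tag{15}$$

Let $\theta$ minimize (6), with $M$ a large constant, and suppose that $\theta(\xi)=M$ for some $\xi$. Take $q=Pe_\xi$ in (14), and use $\mathbb E|P(\xi',\xi)|^2\le1/N$ for $\xi'\ne\xi$. Together with (13), this gives
$$\varepsilon\le1-\ell(\xi)\le4\delta^{-2}\big(|\{\theta>M/2\}|+e^{-M/2}\big)+o(1).$$
Hence $|\{\theta>M/2\}|\ge c_1$.

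For $M$ large, some interval $(a,a+\log(1/\kappa)]\subset(0,M/2]$ contains at most $\eta N$ of the values of $\theta$. Let $U=\{\theta>a+\log(1/\kappa)\}$ and $U'=\{\theta>a\}$. By (15), Lemma C.1 and (13),
$$b(U)+2\eta\le r_\kappa(U)\le\ell(U')\le b(U')\le b(U)+\eta .$$
This is a contradiction. Thus $\theta<M$ everywhere, and $\ell\ge\psi_p+\varepsilon$.

Define $w$ by (7), normalized to have maximum one. Lemma C.1 bounds $w$ away from zero. Put $\hat p=\psi^{-1}(\ell)$. By uniform continuity of $\psi$, we have $\hat p-p\ge\vartheta$ for a constant $\vartheta\in(0,1)$. Using marks, realize the support as
$$S=\{\upsilon\le p\}\subset\widehat S=\{\upsilon\le\hat p\}.$$

**Step 2: an inequality on the whole null space.** This step and the next adapt the smoothing and thinning arguments of [10]. Consider the closed symmetric convex set
$$\mathcal C=\operatorname{ran}P+\{u:\ u_{\widehat S}=0,\ |u|\le w\}.$$
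Apply Lemma B.1 to $P_\theta$, with arbitrarily small error, and multiply $q$ by $D^{-1}$ and the normalizing constant. This gives $\mathbb E\operatorname{dist}(ws1_{\widehat S},\mathcal C)^2=o(N)$.

Write $s_\xi=g_\xi/|g_\xi|$, with complex Gaussians independent of $\widehat S$. For $\varrho>0$, put $\tilde s_\xi=g_\xi/\max(|g_\xi|,\varrho)$. The vector $\tilde s$ is the average of the two vectors $s\exp(\pm\mathrm i\arccos|\tilde s|)$, each of which has independent uniform phases. By convexity, the distance bound also holds for $\tilde s$.

Let $e(g)$ be $w\tilde s1_{\widehat S}$ minus its projection onto $\mathcal C$. Given $\Lambda$ and $\widehat S$, this map is odd and $\varrho^{-1}$-Lipschitz. For $h\in\ker A$,
$$-\operatorname{Re}\langle w\tilde s1_{\widehat S},h\rangle-\|h_{\widehat S^c}\|_{1,w}\le|\langle e,h\rangle| .$$
The supremum of the left side over $\|h\|_1\le1$ lies in $[0,1]$. By Lemma B.2, its expectation tends to zero. Average over the moduli $|g_\xi|$ by Jensen's inequality, and then let $\varrho\to0$. We obtain
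$$\mathbb E\sup\{-\Delta_{\widehat S}(h):\ h\in\ker A,\ \|h\|_1\le1\}\to0 . \tag{16}$$

**Step 3: the margin.** Condition on $S$ and its phases. The conditional mean of $\Delta_{\widehat S}(h)$ is at most $\Delta_S(h)-\vartheta\|h_{S^c}\|_{1,w}$. By (16), with high probability,
$$\Delta_S(h)\ge\vartheta\|h_{S^c}\|_{1,w}-o(1)\|h\|_1\qquad(h\in\ker A). \tag{17}$$

It remains to exclude null vectors concentrated on $S$. Put $\rho=\vartheta/10$, condition on $\Lambda$ and $\widehat S$, and let
$$\mathcal V=\{wh:\ h\in\ker A,\ \|h\|_{1,w}=1,\ \|h_{\widehat S^c}\|_{1,w}\le\rho\}.$$
We may assume that $\mathcal V$ is nonempty. By (16), $\mathbb E_s\sup_{v\in\mathcal V}\operatorname{Re}\langle s,v_{\widehat S}\rangle\le\rho+o(1)$ with high probability.

The indicators $\zeta_\xi=1\{\xi\notin S\}$, for $\xi\in\widehat S$, are independent with means at least $\vartheta$. Put
$$X=\sup_{v\in\mathcal V}\sum_{\xi\in\widehat S}(\mathbb E\zeta_\xi-\zeta_\xi)\big(|\operatorname{Re}v_\xi|+|\operatorname{Im}v_\xi|\big).$$
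Apply symmetrization and contraction to the real and imaginary parts. Since $\mathbb E[s_\xi\mid\operatorname{sgn}\operatorname{Re}s_\xi]=\frac2\pi\operatorname{sgn}\operatorname{Re}s_\xi$, and similarly for the imaginary part, we get $\mathbb EX\le2\pi\rho+o(1)$.

The off-diagonal entries of $P$ are $o(1)$, so $Ph=0$ implies $\|h\|_\infty\le o(1)\|h\|_1$. Efron–Stein then gives $\operatorname{Var}X\le2\sup_{\mathcal V}\|v\|_2^2=o(1)$. With high probability, every $v\in\mathcal V$ therefore satisfies
$$\sqrt2\,\|v_{\widehat S\setminus S}\|_1\ge\vartheta(1-\rho)-7\rho\ge2\rho .$$

It follows that $\|h_{S^c}\|_{1,w}\ge\rho\|h\|_{1,w}$ for all $h\in\ker A$. By (17), $w$ has a constant margin $c'>0$ with high probability. Rounding the weights up to a grid in $(0,1]$ of mesh at most $c'/2$ leaves margin $c'/2$ and boundedly many values. ∎

### C.3 Proof of part (b)

Let the weights lie in $[c,1]$, and choose $\delta'\in(\delta,\delta^-)$. For some $Q$ and all large $N$, there is a $Q$-periodic $V$ with $r_0(V;\delta')<\psi_p(V)$. We have $|V|\ge1/Q$ and $\psi_p\le\psi(\bar\alpha)<1$. Applying (3) between the two rates gives
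$$r_0(V;\delta)\le\psi_p(V)-2\varepsilon$$
for a constant $\varepsilon>0$.

Let $\theta$ minimize (6) with $b=\psi_p-\varepsilon$. Then $\ell(V)\le r_0(V)\le b(V)-\varepsilon$. By (13), $|\{\theta=M\}|\ge\varepsilon$, whatever the value of $M$.

Take $h\in\ker P_\theta$ from Lemma B.1, so that $Dh\in\ker A$, and again realize $S=\{\upsilon\le p\}$. Up to the errors in that lemma, the coordinates contribute to $\mathbb E[\Delta_S(Dh)\mid\Lambda]$ as follows.

If $\theta(\xi)>0$, then $\ell\le\psi(p)-\varepsilon$, so $p-\hat p$ is bounded below in terms of $\varepsilon$. By (2), the contribution is
$$w e^{\theta/2}\sqrt{\tfrac{1-\ell}\ell}\Big(-\hat p\beta+(1-p)\mathbb E(|Z|-\beta)_+\Big)=-we^{\theta/2}\sqrt{\tfrac{1-\ell}\ell}\,(p-\hat p)\,\mathbb E(|Z|-\beta)_+ .$$
This is negative. If $\theta(\xi)=M$, then $\ell\in[\delta,1-\varepsilon]$, and the contribution is at most $-c_2e^{M/2}$ for some $c_2=c_2(c,\delta,\varepsilon)>0$. If $\theta(\xi)=0$, the contribution is at most one, because $\mathbb E|a_\ell|^2=\ell$.

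Choose $M$ with $c_2\varepsilon e^{M/2}\ge3$, and then make the error in Lemma B.1 small. Conditionally on $\Lambda$, outside an event of vanishing probability,
$$\mathbb E\Delta_S(Dh)\le-N,\qquad\mathbb E\|h\|_2^2\le4N .$$
Let
$$X=\min\{\Delta_S(Du):\ u\in\ker P_\theta,\ \|u\|_2^2\le N\}\le0 .$$
Homogeneity and Cauchy–Schwarz give $\mathbb EX^2\ge N^2/4$. Resampling the mark at $\xi$ increases $X$ by at most $2e^{M/2}|u_\xi|$, where $u$ is a minimizer. By Efron–Stein, $\operatorname{Var}X\le4e^MN$. Hence $X<0$ with high probability, and $x$ has a feasible direction of strict descent.

Finally, suppose that $w\in[0,1]^{\widehat G}$ has margin $c$. Then the weights $(w+c/2)/(1+c/2)$ are bounded away from zero and have a positive margin. We have just shown that this has vanishing probability. ∎

## REFERENCES

1. E. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles," *IEEE Trans. Inf. Theory* 52 (2006).
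2. N. Vaswani and W. Lu, "Modified-CS: modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.* 58 (2010).
3. M. Friedlander, H. Mansour, R. Saab, and Ö. Yılmaz, "Recovering compressively sampled signals using partial support information," *IEEE Trans. Inf. Theory* 58 (2012).
4. H. Mansour and Ö. Yılmaz, "Weighted-ℓ₁ minimization with multiple weighting sets," arXiv:1205.6845.
5. D. Needell, R. Saab, and T. Woolf, "Weighted ℓ₁-minimization for sparse recovery under arbitrary prior information," *Inf. Inference* 6 (2017).
6. T. Tanaka and J. Raymond, "Optimal incorporation of sparsity information by weighted ℓ₁ optimization," arXiv:1001.1873.
7. M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Analyzing weighted ℓ₁ minimization for sparse recovery with nonuniform sparse models," arXiv:1009.3525.
8. S. Oymak, M. A. Khajehnejad, and B. Hassibi, "Recovery threshold for optimal weight ℓ₁ minimization," *Proc. IEEE ISIT* (2012).
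9. S. Daei, F. Haddadi, and A. Amini, "Exploiting prior information in block sparse signals," arXiv:1804.08444.
10. Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.
11. T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.* 12 (2005).
12. A. Barnett, "How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?" *SIAM Rev.* 64 (2022).
13. B. Farrell, "Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices," *J. Fourier Anal. Appl.* 17 (2011).
14. F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.* 134 (1998).
15. J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.* 65 (2002).
16. C. Anantharaman and S. Popa, *An Introduction to II₁ Factors*, lecture notes.
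17. R. Lyons, "Determinantal probability measures," *Publ. Math. IHÉS* 98 (2003).
18. E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica* 18 (1998).
19. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014), Chapter 10.
20. J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access* 5 (2017).
21. R. Dudeja, Y. M. Lu, and S. Sen, "Universality of approximate message passing with semirandom matrices," *Ann. Probab.* 51 (2023).
22. N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.
23. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press (1997).
24. R. Diestel, *Graph Theory*, 5th ed., Springer (2017).
25. G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.* 1206 (1986).
26. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press (2013).
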